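# A short proof of the existence theorem and error bounds for inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Li and Zou on the unique solvability of inverse mixed quasi-variational inequalities (IMQVI) in Hilbert spaces. The two mappings are Lipschitz continuous and form a strongly monotone couple, and one of them is strongly monotone. The generalized $f$-projection is Lipschitz continuous with respect to the moving constraint. A single inequality shows that the residual function is strongly monotone under a smallness condition weaker than the original one. The same inequality gives both error bounds of Li and Zou in a few lines, the second with a better constant. We treat the problem in the normalization used in their proofs, and show by an example that a factor in their printed formulation has to be corrected.

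**Keywords:** inverse mixed quasi-variational inequality; generalized $f$-projection operator; residual function; strong monotonicity; error bound

## 1 Introduction

Mixed variational inequalities go back to Lescarret [1] and Browder [2]. Inverse variational inequalities, in which the constraint acts on the image of the unknown, were proposed by He and Liu [3] for economic models. Aussel *et al.* [4] allowed the constraint set to move with the unknown and obtained error bounds. In 2016, Li and Zou [5] combined these models in the following inverse mixed quasi-variational inequality (IMQVI) in a real Hilbert space $H$: find $x\in H$ such that $Ax\in K(x)$ and

$$\langle g(x),y-Ax\rangle+f(y)-f(Ax)\ge 0,\quad \forall y\in K(x). \tag{1.1}$$

Here $g,A:H\to H$, each $K(x)\subset H$ is closed and convex, and $f:H\to R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous on each $K(x)$. Problem (1.1) is the one treated by the proofs in [5]. The printed formulation has an extra factor in front of $f$, which cannot be kept (see Remark 4.2).

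Li and Zou proved existence and uniqueness by constructing a contraction, and they proved two error bounds by two further, separate arguments. Dey and Reich [6] used the same contraction for $H=R^n$, $g=I$, and $f=0$. In that case, Tran [7, Lemma 2.8] shows under a smallness condition that the residual is strongly monotone at a given solution, and he refers to [6] for existence.

The work closest to our approach is that of Smith and Jalilzadeh [8, Remark 1 and Section 5]. For a fixed set in $R^n$ and $f=0$, they use firm nonexpansiveness of the projection to obtain conditions for strong monotonicity of the residual, in particular when $g=I$ or when both mappings are affine.

In this paper, we derive the existence theorem and both error bounds of [5], under the hypotheses made there, from one inequality (Theorem 3.1). It locates an increment of the residual near the ball whose diameter joins the increments of $A$ and $\rho g$. Testing it against $I$, $A+\rho g$, and $\rho g$ gives the three results.

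For existence, we retain the Lipschitz estimate (4.4)–(4.5) of [5], with a shorter derivation. The auxiliary mapping and the hypothesis that $g$ be close to the identity are dropped, and the contraction principle enters only through the classical theorem of Zarantonello [9]. The original existence proof is already elementary, so the saving in that part is moderate. It is greater for the three results together, since the error bounds no longer need separate arguments.

## 2 Preliminaries

Throughout, $H\neq\{0\}$, the data $g,A,K,f$ are as in (1.1), and $\rho>0$ is fixed.

**Definition 2.1** [10] The generalized $f$-projection $P^{f,\rho}_{K(x)}z$ of $z\in H$ is the minimizer of $\|z-\xi\|^2+2\rho f(\xi)$ over $\xi\in K(x)$. We abbreviate it to $P_xz$.

Thus $P_x$ is the proximity operator of the function equal to $\rho f$ on $K(x)$ and to $+\infty$ elsewhere. We need only its existence and its usual characterization.

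**Lemma 2.1** (Moreau [11]; see also [12, Chapter 12]) *The minimizer $P_xz$ exists and is unique. Moreover, $p=P_xz$ if and only if $p\in K(x)$, $f(p)<+\infty$, and*

$$\langle p-z,\xi-p\rangle+\rho f(\xi)-\rho f(p)\ge0,\quad\forall \xi\in K(x). \tag{2.1}$$

Put $B=A-\rho g$, and define the residual function by

$$e(x)=Ax-P_xBx .$$

For $z=Bx$ and $p=Ax$, inequality (2.1) is (1.1) multiplied by $\rho$. Hence the solutions of (1.1) are exactly the zeros of $e$.

**Definition 2.2** Let $F,S:H\to H$ and $\delta>0$. We call $(F,S)$ a $\delta$-strongly monotone couple if

$$\langle Fx-Fy,Sx-Sy\rangle\ge\delta\|x-y\|^2,\quad\forall x,y\in H.$$

When $S=I$, we say that $F$ is $\delta$-strongly monotone.

**Lemma 2.2** (Zarantonello [9]) *A $\delta$-strongly monotone, $L$-Lipschitz continuous mapping $F:H\to H$ is bijective.*

*Proof* Fix $z\in H$ and let $t=\delta/L^2$. Expanding the square shows that $x\mapsto x-t(Fx-z)$ is a contraction with constant $\sqrt{1-\delta^2/L^2}$. Its unique fixed point is the unique solution of $Fx=z$. □

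The following two conditions are common to Theorems 4.1, 5.1, and 5.3 of [5].

(H1) $g$ and $A$ are Lipschitz continuous with constants $\alpha$ and $\beta$, respectively, and $(A,g)$ is a $\mu$-strongly monotone couple.

(H2) There is $k>0$ such that $\|P_xz-P_yz\|\le k\|x-y\|$ for all $x,y\in H$ and $z\in B(H)$.

## 3 A property of the residual function

Given $x,y\in H$, we write, here and in the remaining sections,

$$r=\|x-y\|,\qquad u=Ax-Ay,\qquad v=\rho\big(g(x)-g(y)\big).$$

**Theorem 3.1** *Assume* (H2). *For any $x,y\in H$, there exists $w\in H$ such that*

$$\langle w-u,w-v\rangle\le0\quad\text{and}\quad\|e(x)-e(y)-w\|\le kr. \tag{3.1}$$

*Proof* Let $p=P_xBx$, $q=P_xBy$, and $w=u-(p-q)$. Write (2.1) for $p$ with $\xi=q$ and for $q$ with $\xi=p$, and add. The values of $f$ cancel, and since $Bx-By=u-v$,

$$0\le\langle u-v-(p-q),\,p-q\rangle=\langle w-v,\,u-w\rangle .$$

Finally, $e(x)-e(y)-w=P_yBy-P_xBy$, whose norm is at most $kr$ by (H2). □

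**Remark 3.1** The first inequality in (3.1) is the firm nonexpansiveness of $P_x$. It says that $w$ lies in the closed ball with diameter $[u,v]$. For affine mappings, a fixed set, and $f=0$, an equivalent ball estimate appears in [8, Section 5].

## 4 The existence and uniqueness result for IMQVI

Set $b=\sqrt{\beta^2-2\rho\mu+\rho^2\alpha^2}$. The main theorem of [5] reads as follows.

**Theorem LZ** (Theorem 4.1 of [5]) *Assume* (H1) *and* (H2), *and let $g$ be $\lambda$-strongly monotone. If*

$$b+\rho\sqrt{1-2\lambda+\alpha^2}<\rho-k, \tag{4.1}$$

*then IMQVI* (1.1) *has a unique solution.*

Since $0<\lambda\le\alpha$, we have $\sqrt{1-2\lambda+\alpha^2}\ge1-\lambda$. Thus (4.1) implies $b+k<\rho\lambda$, and Theorem LZ is contained in the next result.

**Theorem 4.1** *Assume* (H1) *and* (H2), *and let $g$ be $\lambda$-strongly monotone. If $b+k<\rho\lambda$, then IMQVI* (1.1) *has a unique solution.*

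*Proof* Take $w$ from Theorem 3.1. By (3.1) and (H1),

$$\|w-v\|^2\le\|w-v\|^2+\|w-u\|^2\le\|u-v\|^2=\|u\|^2-2\langle u,v\rangle+\|v\|^2\le b^2r^2 .$$

The second part of (3.1) now gives

$$\|e(x)-e(y)-v\|\le(b+k)r. \tag{4.2}$$

So $e$ differs from $\rho g$ by a $(b+k)$-Lipschitz continuous mapping. It is therefore Lipschitz continuous and $(\rho\lambda-b-k)$-strongly monotone. By Lemma 2.2, it has exactly one zero. □

**Remark 4.1** For $g=I$ and $\alpha=\lambda=1$, the two smallness conditions coincide. In general, the new one is strictly weaker. If $g=2I$ and $A=2\rho I$, then (4.1) fails for every $k$, whereas Theorem 4.1 applies whenever $k<2\rho$.

The strict inequality is needed. With these mappings, take $f=0$ and $K(x)=\{2\rho x+c\}$, where $c\ne0$. Then $b+k=\rho\lambda$ for $k=2\rho$, and there is no solution.

**Remark 4.2** In formulas (1.1) and (2.1) of [5], the problem is printed with $\rho f$ in place of $f$. The proofs there use instead the equation $e(x)=0$ (see (4.1) and (5.1) of [5]), which is equivalent to our (1.1). The two problems agree if $\rho=1$ or $f=0$. In general, Theorem LZ is false for the printed one.

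To see this, let $H=R$, $\rho=2$, $g(x)=x$, $Ax=2x$, and $f(y)=-y$. Let $K(x)$ be the closed interval with endpoints $2$ and $2x$. Then $\alpha=\lambda=1$, $\beta=\mu=2$, $B=0$, and $P_x0=2$ for all $x$. Hence (H1), (H2), and (4.1) hold with $k=1$. The printed inequality is

$$(x-2)(y-2x)\ge0,\quad\forall y\in K(x),$$

and every $x\in[1,2]$ is a solution.

The printed problem is covered by applying Theorem 4.1 to $\rho f$, that is, by imposing (H2) on $P^{f,\rho^2}_{K(x)}$.

## 5 Error bounds for IMQVI

We now estimate the distance to a solution in terms of $\|e(x)\|$. Strong monotonicity of $g$ is not needed for this. The test vectors $u+v$ and $v$ below are those implicit in the proofs of Theorems 5.1 and 5.3 of [5]. Put

$$\delta_1=\rho\mu-k(\beta+\rho\alpha),\qquad \delta_2=\rho(\mu-\alpha k)-\tfrac14\beta^2 .$$

**Theorem 5.1** *Assume* (H1) *and* (H2).

(i) *If $\delta_1>0$, then $(e,A+\rho g)$ is a $\delta_1$-strongly monotone couple, and any solution $x^*$ of* (1.1) *satisfies*

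$$\|x-x^*\|\le\frac{\beta+\rho\alpha}{\delta_1}\|e(x)\|,\quad\forall x\in H.$$

(ii) *If $\delta_2>0$, then $(e,\rho g)$ is a $\delta_2$-strongly monotone couple, and any solution $x^*$ of* (1.1) *satisfies*

$$\|x-x^*\|\le\frac{\rho\alpha}{\delta_2}\|e(x)\|,\quad\forall x\in H.$$

*Proof* Expanding the first inequality in (3.1) and using (H1), we get

$$\langle w,u+v\rangle\ge\rho\mu r^2+\|w\|^2,$$

and hence

$$\langle w,v\rangle\ge\rho\mu r^2+\|w-\tfrac12u\|^2-\tfrac14\|u\|^2\ge\big(\rho\mu-\tfrac14\beta^2\big)r^2 .$$

Since $\|u+v\|\le(\beta+\rho\alpha)r$ and $\|v\|\le\rho\alpha r$, the second part of (3.1) gives

$$\langle e(x)-e(y),u+v\rangle\ge\delta_1r^2,\qquad\langle e(x)-e(y),v\rangle\ge\delta_2r^2 .$$

For the error bounds, take $y=x^*$, so that $e(y)=0$, and apply the Cauchy–Schwarz inequality. □

**Remark 5.1** The condition $\delta_1>0$ means that $k<\mu/\alpha$ and $\rho>\beta k/(\mu-\alpha k)$, so part (i) gives Theorem 5.1 of [5]. Theorem 5.3 of [5] is part (ii) with $\delta_2$ replaced by the smaller number $\delta_2-2\beta k$, both in the hypothesis and in the bound. The case $H=R^n$, $f=0$ contains Theorems 5.2 and 5.4 of [5].

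The error bounds of [5] take the existence of a solution as a hypothesis. When $g$ is surjective, it follows from Theorem 5.1 by a change of variable. This device is familiar from Campanato's theory of near operators [13], and it is used for strongly monotone couples in [14].

**Theorem 5.2** *Assume* (H1) *and* (H2), *and let $g$ be surjective (for example, strongly monotone). If $\delta_1>0$ or $\delta_2>0$, then IMQVI* (1.1) *has a unique solution.*

*Proof* Let $(F,S)$ be a $\delta$-strongly monotone couple of $L$-Lipschitz continuous mappings, with $S$ surjective. The Cauchy–Schwarz inequality gives $\|Sx-Sy\|\ge(\delta/L)\|x-y\|$, so $S^{-1}$ exists and is Lipschitz continuous. Then $F\circ S^{-1}$ is Lipschitz continuous and $(\delta/L^2)$-strongly monotone. By Lemma 2.2, $F$ is bijective.

The mapping $e$ is Lipschitz continuous by (4.2), whose proof used only (H1) and (H2). If $\delta_2>0$, apply the preceding observation to $(e,\rho g)$. If $\delta_1>0$, apply it first to the $\mu$-strongly monotone couple $(A+\rho g,g)$ and then to $(e,A+\rho g)$. In either case, $e$ is bijective and has exactly one zero. □
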